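# SHARP SMOOTHNESS BOUNDS FOR REDUCING A STRONGLY MONOTONE VARIATIONAL INEQUALITY ON A BALL TO A GENERALIZED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how smooth the bifunctions can be when a variational inequality is rewritten as a generalized equilibrium problem under the weak semicontinuity hypotheses of Djafari-Rouhani, Farid and Kazmi. We construct a strongly monotone cubic polynomial operator on $\ell^2$ whose resolvent over a ball stays a fixed distance from the resolvent of every such problem with uniformly continuous second derivatives. Further, we show that this obstruction is sharp. On a bounded closed convex subset of a separable Hilbert space, every strongly monotone $C^\infty$ operator whose derivatives are bounded on bounded sets has an exact antisymmetric concave-convex reformulation of class $C^\infty$ with bounded second derivative. In dimension $d$, for fixed bounds on the data, the $k$th derivative can be kept of order $d^{(k-2)/2}$. For every $k\ge3$, this order is optimal among bifunctions concave in the first variable, even if a small fixed error in the resolvent is allowed.

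*2020 Mathematics Subject Classification.* 47H05, 47J20, 46T20, 90C33.

*Key words and phrases.* generalized equilibrium problem, resolvent, weak upper semicontinuity, saddle function, smooth approximation.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $B_R$ is the closed ball of radius $R$ about the origin, and $C\subseteq H$ is nonempty, closed and convex.

Given $F,\phi:C\times C\to\mathbb R$ and $A:H\to H$, the *generalized mixed equilibrium problem* (in short, GMEP) asks for $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C. \tag{1.1}$$

The case $A=0$ is the *generalized equilibrium problem* (in short, GEP)

$$F(x,y)+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C, \tag{1.2}$$

and the case $F=\phi=0$ is the *variational inequality problem* (in short, VIP)

$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.3}$$

The theory of Blum and Oettli [5] and of Combettes and Hirstoaga [6] treats monotone bifunctions that are upper semicontinuous along segments in the first variable. In 2016, Djafari-Rouhani, Farid and Kazmi [8, Theorem 3.1] constructed a resolvent for GEP(1.2) when $F(\cdot,y)$ is *weakly* upper semicontinuous and $\phi$ is *weakly* continuous. Their hypotheses on the bifunctions are recalled in Assumption 3.1.

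In [8], the operator $A$ stays outside the resolvent. It enters the iteration through forward steps, which need inverse strong monotonicity and a bound on the step size. One would like to move $A$ into the bifunctions, so that the resolvent theorem covers GMEP(1.1) itself. However, $\langle Ax,y-x\rangle$ need not be weakly upper semicontinuous in $x$; see Steck [13] for an example in a Sobolev space. So one has to look for another bifunction with the same resolvent.

In 1985, Krauss [11] represented every maximal monotone operator by a skew-symmetric saddle function. Related constructions are due to Fitzpatrick [9], Bauschke and Wang [3], Galichon and Ghoussoub [10], and Bianchi, Hadjisavvas and Pini [4]. Continuous concave functions are weakly upper semicontinuous, so these constructions are natural candidates. They do not provide bounds on higher derivatives.

In 1973, Wells [14] and Nemirovskii and Semenov [12] found Lipschitz functions on a Hilbert ball that are not uniform limits of functions with uniformly continuous second derivative. Those functions lack uniform smoothness from the start. We show that weak upper semicontinuity forces the same phenomenon on problems with polynomial data.

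Motivated by [8], we prove the following results.

**(a)** On a ball of $\ell^2$, the resolvent of a certain strongly monotone cubic operator cannot be uniformly approximated by resolvents of pairs $(F,\phi)$ that satisfy Assumption 3.1 and have uniformly continuous second derivatives. There is also an example that is inverse strongly monotone on all of $\ell^2$, as required in [8], and has bounded derivatives of every positive order (Theorem 4.1(i)).

**(b)** Let $H$ be separable and $C$ bounded. A strongly monotone $C^\infty$ operator whose derivatives are bounded on bounded sets can be moved into $F$ exactly, by a $C^\infty$ bifunction with bounded second derivative (Theorem 3.1). Thus uniform continuity of the second derivative is precisely what fails in (a).

**(c)** In $\mathbb R^d$, every continuous bifunction is weakly continuous, and we ask for concavity in the first variable instead. For a class of strongly monotone operators on a ball, with bounds independent of $d$, the least possible $k$th derivative has worst-case order exactly $d^{(k-2)/2}$ for every $k\ge3$ (Corollary 4.1).

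To our knowledge, these results are new. The symmetrization in Lemma 2.4 follows the idea of [12, 14]. The upper bound uses the Fitzpatrick function [9], the regularization of saddle functions of Attouch and Wets [1], and a theorem of Deville, Fonf and Hájek [7].

## 2. Preliminaries

Derivatives are Fréchet derivatives, measured in the multilinear operator norm. For a bifunction, $\nabla_i$ and $D_{ii}$ denote the gradient and Hessian in the $i$th variable. The coordinate vectors of $\mathbb R^M\subset\ell^2$ are $e_1,e_2,\dots$.

**Definition 2.1.** An operator $A$ is *$\mu$-strongly monotone*, where $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall x,y.$$
A bifunction $K$ is *antisymmetric* if $K(x,y)=-K(y,x)$, and *concave-convex* if it is concave in $x$ and convex in $y$.

A $\mu$-strongly monotone $L$-Lipschitz operator is inverse strongly monotone, since $\langle Ax-Ay,x-y\rangle\ge\mu L^{-2}\|Ax-Ay\|^2$.

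For a proper lower semicontinuous convex function $h$ and $\lambda>0$, the Moreau envelope is
$$h_\lambda(z)=\min_\zeta\Big\{h(\zeta)+\frac1{2\lambda}\|z-\zeta\|^2\Big\}.$$
It is convex, the minimizer $\zeta$ is unique and nonexpansive in $z$, and $\nabla h_\lambda(z)=(z-\zeta)/\lambda$ is $1/\lambda$-Lipschitz; see [2].

**Lemma 2.1** ([7]). *Every equivalent norm on a separable Hilbert space is a uniform limit, on bounded sets, of equivalent norms that are real analytic away from the origin.*

We need the following standard type of consequence.

**Lemma 2.2.** *Let $h$ be a Lipschitz convex function on a separable Hilbert space, and let $\lambda,R,\varepsilon>0$. There is a proper lower semicontinuous convex function $\tilde h$ such that, on $\{\|z\|<R\}$, the envelope $\tilde h_\lambda$ is $C^\infty$ and $|\tilde h_\lambda-h_\lambda|\le\varepsilon$.*

*Proof.* We may assume $2\lambda\varepsilon<1$. Let $\Lambda$ be a Lipschitz constant of $h$ and put $\varrho=R+\lambda\Lambda+1$. After subtracting a constant, $h\le-1$ on $B_{2\varrho}$. Then
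$$Q=\{(\zeta,t):\|\zeta\|\le2\varrho,\ h(\zeta)\le t\le-h(-\zeta)\}$$
is the unit ball of an equivalent norm. For $0<\eta<1/2$, Lemma 2.1 gives a norm $\nu$, smooth away from the origin, whose unit ball $Q'$ satisfies $(1-\eta)Q\subseteq Q'\subseteq Q$.

Put $\tilde h(\zeta)=\inf\{t:(\zeta,t)\in Q'\}$. This function is proper, lower semicontinuous and convex, and $\tilde h\ge h$. If $\eta$ is small, then
$$\tilde h(\zeta)\le(1-\eta)h\big(\zeta/(1-\eta)\big)\le h(\zeta)+\varepsilon,\qquad\|\zeta\|<\varrho.$$
For these $\zeta$ we have $\nu(\zeta,0)<1=\nu(\zeta,\tilde h(\zeta))$. By convexity, $\partial_t\nu\ne0$ at $(\zeta,\tilde h(\zeta))$. The implicit function theorem shows that $\tilde h$ is $C^\infty$ on $\{\|\zeta\|<\varrho\}$.

Let $\|z\|<R$, and let $\zeta,\tilde\zeta$ be the minimizers for $h_\lambda(z),\tilde h_\lambda(z)$. Since $\|\zeta-z\|\le\lambda\Lambda$, we have $h_\lambda(z)\le\tilde h_\lambda(z)\le h_\lambda(z)+\varepsilon$. Strong convexity then gives $\|\tilde\zeta-\zeta\|^2\le2\lambda\varepsilon<1$. Hence $\|\tilde\zeta\|<\varrho$ and $z=\tilde\zeta+\lambda\nabla\tilde h(\tilde\zeta)$. By the inverse function theorem, $\tilde\zeta$ is a $C^\infty$ function of $z$, and so is $\nabla\tilde h_\lambda$. □

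**Lemma 2.3** (Landau–Kolmogorov inequality). *For $k\ge3$ there is $\kappa_k\ge1$ such that, for all $t>0$ and $\gamma\in C^k[-t,t]$,*
$$t^2\|\gamma'''\|_\infty\le\kappa_k\big(\|\gamma'\|_\infty+t^{k-1}\|\gamma^{(k)}\|_\infty\big).$$

This follows by scaling to $t=1$, subtracting the Taylor polynomial of $\gamma'$, and comparing norms on the polynomials of degree at most $k-2$.

Now, put
$$S_M=\Big\{|I|^{-1/2}\sum_{i\in I}e_i:\ \emptyset\ne I\subseteq\{1,\dots,M\}\Big\},\qquad S_\infty=\bigcup_MS_M.$$
These are unit vectors with pairwise nonnegative inner products.

**Lemma 2.4.** *Let $f$ be convex, $10$-Lipschitz and $C^2$ on the open ball of radius $2$ in $\mathbb R^M$. Suppose that*
$$f(-b)-f(b)\ge\tfrac1{20},\quad\forall b\in S_M. \tag{2.1}$$

(i) *For every $\delta>0$, if $M$ is large enough in terms of $\delta$, then*
$$\sup_{\|w-w'\|\le\delta}\|D^2f(w)-D^2f(w')\|\ge\tfrac1{20}.$$

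(ii) *If $f$ is $C^k$, $k\ge3$, and $M$ is large enough in terms of $k$, then $\sup\|D^kf\|\ge a_kM^{(k-2)/2}$, where $a_k>0$ depends only on $k$.*

*Proof.* Averaging $f$ over coordinate permutations preserves the hypotheses and does not increase either supremum. So assume that $f$ is symmetric. If $n$ coordinates of $w$ are equal, the corresponding partial derivatives are equal. Since $\|\nabla f\|\le10$, each of them satisfies
$$|\partial_if(w)|\le10/\sqrt n. \tag{2.2}$$

Put $\tau=1/2000$, $N=\lfloor\tau^2M\rfloor$ and $s=N^{-1/2}$. Let $1\le m\le N$ be an integer and put $t=\tau/\sqrt{2m}$. Let $a$ be a vector whose nonzero coordinates are $m$ entries $t$ and $m$ entries $-t$, all placed after the first $N$ coordinates. Thus $\|a\|=\tau$. Define
$$w_i=a-s\sum_{j\le i}e_j+s\sum_{i<j\le N}e_j,\qquad0\le i\le N.$$
By (2.1), $f(w_N)-f(w_0)\ge\frac1{20}-20\tau$. Hence, for some $i$,
$$f(w_i)-f(w_{i-1})\ge\big(\tfrac1{20}-20\tau\big)s^2.$$

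Let $z=(w_i+w_{i-1})/2$ and $\gamma(\sigma)=f(z-\sigma e_i)$ for $|\sigma|\le\max\{s,t\}$. At least $M/2$ coordinates of $z$ vanish, including the $i$th. So (2.2) gives $|\gamma'(0)|\le10\sqrt{2/M}\le15\tau s$. Therefore,
$$\int_0^s(s-\sigma)\big(\gamma''(\sigma)-\gamma''(-\sigma)\big)\,d\sigma=\gamma(s)-\gamma(-s)-2s\gamma'(0)\ge\big(\tfrac1{20}-50\tau\big)s^2=\frac{s^2}{40}.$$
It follows that
$$\gamma''(\sigma)-\gamma''(-\sigma)\ge\tfrac1{20}\quad\text{for some }\sigma\in(0,s]. \tag{2.3}$$
Since $s\to0$ as $M\to\infty$, this proves (i).

For (ii), choose $\delta_k\in(0,1)$ with $\tau/\sqrt{2\delta_k}\ge40\kappa_k(15/\tau+1)$, and take $m=\lfloor\delta_kN\rfloor$. Then
$$t/s\ge40\kappa_k(15/\tau+1)>1.$$
At each of the points $z\pm te_i$, the $i$th coordinate equals $m$ other coordinates. By (2.2) and the convexity of $\gamma$, we have $|\gamma'|\le10/\sqrt m\le15t/\tau$ on $[-t,t]$. By (2.3), $\|\gamma'''\|_\infty\ge1/(40s)$. Lemma 2.3 now gives
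$$\frac t{40s}\le\kappa_k\Big(\frac{15}\tau+t^{k-2}\sup\|D^kf\|\Big).$$
Hence $\sup\|D^kf\|\ge t^{2-k}=(\sqrt{2m}/\tau)^{k-2}$. For large $M$ we have $m\ge\delta_k\tau^2M/2$, and (ii) follows. □

## 3. Existence of a smooth equivalent GEP

First, we recall the hypotheses of [8].

**Assumption 3.1.** For all $x,y\in C$:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $F(\cdot,y)$ is weakly upper semicontinuous;
4. $F(x,\cdot)$ is convex and lower semicontinuous;
5. $\phi$ is weakly continuous on $C\times C$ and convex in its first variable;
6. $\phi(x,y)+\phi(y,x)\le\phi(x,x)+\phi(y,y)$.

For such a pair, put
$$G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x).$$
Then $G$ itself satisfies conditions 1–4. If equality holds in conditions 2 and 6, then $G$ is antisymmetric, and hence concave in its first variable. The resolvent of [8] is
$$T_r(z)=\Big\{x\in C:G(x,y)+\frac1r\langle y-x,x-z\rangle\ge0,\ \forall y\in C\Big\},\qquad r>0. \tag{3.1}$$
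By monotonicity, $T_r(z)$ has at most one element.

For a continuous monotone operator $A$, let $J_r$ be the resolvent of VIP(1.3), obtained by putting $\langle Ax,y-x\rangle$ in place of $G(x,y)$ in (3.1). It is single-valued and defined on all of $H$; see [6]. Since $J_r(x+rAx)=x$ for $x\in C$, the number
$$\Delta_r=\sup_{x\in C}\|T_r(x+rAx)-x\|$$
is the uniform distance between $T_r$ and $J_r$ on $(I+rA)(C)$. We set $\Delta_r=\infty$ if $T_r$ is empty somewhere on this set.

**Theorem 3.1.** *Let $H$ be separable and $C\subseteq B_R$. Let $A:H\to H$ be $\mu$-strongly monotone and $C^\infty$, with $\|D^jA\|\le M_j$ on $B_{R+1}$ for all $j\ge0$. Then there is an antisymmetric bifunction $K$, concave-convex on $B_R\times B_R$ and $C^\infty$ near this set, with the following properties:*

(i) *the pair $(K,0)$ satisfies Assumption 3.1, and its resolvent is $J_r$ for every $r>0$;*

(ii) *if $(F,\phi)$ satisfies Assumption 3.1, then so does $(F+K,\phi)$, and the GEP for the latter pair has the same solutions as GMEP(1.1);*

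(iii) *$\|D^2K\|\le c_2$ on $B_R\times B_R$;*

(iv) *if $\dim H=d<\infty$, then $\|D^kK\|\le c_kd^{(k-2)/2}$ on $B_R\times B_R$ for all $k\ge2$.*

*Here $c_k$ depends only on $k,R,\mu,M_0,\dots,M_k$.*

*Proof.* We write $c$ for constants depending only on $R,\mu,M_0,M_1,M_2$. Put
$$A_0=A-\frac\mu2I,\qquad g(x,y)=\langle A_0y,y-x\rangle,\qquad\rho=\min\Big\{1,\frac\mu{3(1+M_2)}\Big\},$$
and
$$U_j=\{(x,y)\in B_{R+j}\times B_{R+j}:\|x-y\|\le(2+j)\rho\},\qquad j=0,1.$$
For $(x,y)\in U_1$ and $v\in B_{R+1}$, we have
$$\begin{aligned}
&g(x,v)-g(x,y)-\langle\nabla_2g(x,y),v-y\rangle\\
&\quad=\langle A_0v-A_0y,v-y\rangle+\langle A_0v-A_0y-DA_0(y)(v-y),y-x\rangle\\
&\quad\ge\tfrac12\big(\mu-M_2\|x-y\|\big)\|v-y\|^2\ge0.
\end{aligned} \tag{3.2}$$
In particular, $D_{22}g\ge0$ on $U_0$. Also $D_{11}g=0$.

First, we approximate $g$ on $U_1$ by a globally concave-convex function. Let $0<\lambda\le\rho^2$ and define the Lipschitz convex function
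$$h(a,b)=\sup_{v\in B_{R+1}}\big\{\lambda^{-1}\langle b,v\rangle-g(a,v)\big\}$$
on $H\times H$. Put
$$W(x,y)=\frac{\|y\|^2}{2\lambda}-h_\lambda(x,y)=\max_{a,b}\Big\{\frac{\langle b,y\rangle}\lambda-\frac{\|b\|^2+\|x-a\|^2}{2\lambda}-h(a,b)\Big\}. \tag{3.3}$$
The first expression shows that $W$ is concave in $x$ and that $\nabla W$ is $2/\lambda$-Lipschitz. The second shows that $W$ is convex in $y$.

Let $(x,y)\in U_1$ and $p=\nabla_2g(x,y)$. Taking $v=y$ in the definition of $h$ gives
$$W(x,y)\le g(x,y)+\tfrac\lambda2\|A_0y\|^2.$$
By (3.2), $h(x,\lambda p)=\langle p,y\rangle-g(x,y)$. Taking $(a,b)=(x,\lambda p)$ in (3.3) gives
$$W(x,y)\ge g(x,y)-\tfrac\lambda2\|p\|^2.$$
Thus $|W-g|\le c\lambda$ on $U_1$.

Next, we smooth $W$. If $\dim H=\infty$, apply Lemma 2.2 with radius $2R+3$ and $\varepsilon=\lambda$, and define $\widetilde W$ by (3.3) with $\tilde h$ in place of $h$. If $\dim H=d$, put
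$$\widetilde W(z)=\mathbb E\,W(z+\sigma Z),\qquad\sigma=\lambda/\sqrt{2d},$$
where $Z$ is a standard Gaussian vector in $H\times H$. Taylor's formula gives $|\widetilde W-W|\le2d\sigma^2/\lambda=\lambda$. For a unit vector $\xi$, integration by parts gives
$$\partial_\xi^k\widetilde W(z)=\sigma^{2-k}\,\mathbb E\big[\partial_\xi^2W(z+\sigma Z)\,\mathrm{He}_{k-2}(\langle Z,\xi\rangle)\big].$$
Here $\mathrm{He}_j$ is the Hermite polynomial, and $|\partial_\xi^2W|\le2/\lambda$ almost everywhere. By polarization,
$$\|D^k\widetilde W\|\le c(k,\lambda)\,d^{(k-2)/2},\qquad k\ge2. \tag{3.4}$$

In both cases $\widetilde W$ is concave-convex, is $C^\infty$ near $B_{R+1}\times B_{R+1}$, has $2/\lambda$-Lipschitz gradient, and satisfies $|\widetilde W-g|\le c\lambda$ on $U_1$. For $(x,y)\in U_0$ and $\|\xi\|=\sqrt\lambda$, convexity gives
$$\langle\nabla_2\widetilde W(x,y),\xi\rangle\le\widetilde W(x,y+\xi)-\widetilde W(x,y)\le\langle\nabla_2g(x,y),\xi\rangle+c\lambda.$$
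Concavity gives the corresponding estimate in $x$. Hence
$$|\widetilde W-g|+\|\nabla\widetilde W-\nabla g\|\le c\sqrt\lambda\quad\text{on }U_0. \tag{3.5}$$

Now, we glue the two functions. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. Put
$$\chi(x,y)=\chi_0(\|x-y\|^2/\rho^2),\qquad V=\widetilde W+\chi\,(g-\widetilde W).$$
By (3.5), on $B_R\times B_R$,
$$\|D^2V-\chi D^2g-(1-\chi)D^2\widetilde W\|\le c\sqrt\lambda.$$
Fix $\lambda$ so that the right side is at most $\mu/2$. This choice does not depend on the dimension. Then $D_{11}V\le\frac\mu2I$ and $D_{22}V\ge-\frac\mu2I$. Therefore
$$K(x,y)=\tfrac12\big(V(x,y)-V(y,x)\big)+\tfrac\mu4\big(\|y\|^2-\|x\|^2\big)$$
is antisymmetric and concave-convex on $B_R\times B_R$. The Leibniz rule, the bound $\|D^2\widetilde W\|\le2/\lambda$, (3.4) and (3.5) give (iii) and (iv).

For $\|x-y\|\le\rho$ we have $K(x,y)=\frac12\langle Ax+Ay,y-x\rangle$. So, by convexity,
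$$\nabla_2K(x,x)=Ax,\qquad K(x,y)\ge\langle Ax,y-x\rangle,\quad\forall x,y\in C. \tag{3.6}$$
Since $K(\cdot,y)$ is continuous and concave, it is weakly upper semicontinuous. This proves the assertions about Assumption 3.1. By (3.6), $J_r(z)$ belongs to the set (3.1) for $(K,0)$, which proves (i).

By (3.6) again, every solution of GMEP(1.1) solves the GEP for $(F+K,\phi)$. Conversely, let $x$ solve this GEP, and let $y\in C$ and $0<t\le1$. By convexity,
$$tG(x,y)+K(x,x+t(y-x))\ge0.$$
Dividing by $t$ and letting $t\to0$ gives (1.1). □

The next lemma turns closeness of resolvents into an inequality for $G$. It needs no smoothness of $F$ or $\phi$.

**Lemma 3.1.** *Let $C=B_4$, let $A$ be $L$-Lipschitz on $C$, and let $(F,\phi)$ satisfy Assumption 3.1. If $\Delta_r\le\varepsilon$ with $0<\varepsilon\le1/2$, then*
$$G(x,y)\ge\langle Ax,y-x\rangle-(6L+3/r)\,\varepsilon\,\|y-x\|,\quad\forall x\in B_3,\ y\in C.$$

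*Proof.* The function $G(x,\cdot)$ is finite, convex and lower semicontinuous, so it has a subgradient $v$ at the interior point $x$. It suffices to show that $\|v-Ax\|\le(6L+3/r)\varepsilon$. Suppose $v\ne Ax$, and put
$$\bar x=x+2\varepsilon\frac{v-Ax}{\|v-Ax\|},\qquad x'=T_r(\bar x+rA\bar x),\qquad v'=A\bar x+\frac{\bar x-x'}r.$$
Then $\|x'-\bar x\|\le\varepsilon$ and $\|v'-Ax\|\le(2L+1/r)\varepsilon$. By (3.1) and monotonicity,
$$\langle v-v',x'-x\rangle\le G(x,x')+G(x',x)\le0.$$
Hence
$$\varepsilon\|v-Ax\|\le\langle v-Ax,x'-x\rangle\le\langle v'-Ax,x'-x\rangle\le3\varepsilon^2(2L+1/r).\qquad\square$$

## 4. Lower bounds for the smoothness of an approximating GEP

We now prove the main result. Its smoothness hypotheses concern only the single convex function
$$G_0(y)=G(0,y)=F(0,y)+\phi(y,0)-\phi(0,0).$$

**Theorem 4.1.** *Let $C=B_4$ and $\mu=1/100$. There are absolute constants $L_1,L_2,\dots$ for which the following hold.*

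(i) *On a separable infinite-dimensional Hilbert space $H$ there are two $\mu$-strongly monotone operators. One is a continuous polynomial of degree three. The other is $C^\infty$, with $j$th derivative bounded by $L_j$ on $H$ for all $j\ge1$. Let $A$ be either of them. Suppose that $(F,\phi)$ satisfies Assumption 3.1 and*
$$\Delta_r\le10^{-6}\min\{r,1\}\quad\text{for some }r>0. \tag{4.1}$$
*If $G_0$ is $C^2$ in the interior of $C$, then for every $\delta>0$,*
$$\sup\big\{\|D^2G_0(y)-D^2G_0(y')\|:y,y'\in B_2,\ \|y-y'\|\le\delta\big\}\ge\tfrac1{20}.$$

(ii) *For every large $d$ there is a $\mu$-strongly monotone $C^\infty$ operator $A$ on $\mathbb R^d$, with $A0=0$ and $\|D^jA\|\le L_j$ for all $j\ge1$, that has the following property. Suppose that $(F,\phi)$ satisfies Assumption 3.1 and (4.1), that $G$ is concave in its first variable, and that $G_0$ is $C^k$ in the interior of $C$, where $k\ge3$. If $d\ge d_k$, then*
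$$\sup_{B_2}\|D^kG_0\|\ge a_k'\,d^{(k-2)/2}.$$
*Here $d_k$ and $a_k'>0$ depend only on $k$.*

*Proof.* Write $H=X\times Y$. In case (i), take $X=Y=\ell^2$ and $S=S_\infty$. In case (ii), take $M=\lfloor d/7001\rfloor$, $X=\mathbb R^{d-M}$, $Y=\mathbb R^M$ and $S=S_M$. All the operators have the form
$$A(u,w)=\big(E(u),\ w-2q(u)\big)+\mu(u,w), \tag{4.2}$$
where $E:X\to X$ and $q:X\to Y$ are smooth, vanish at $0$, and satisfy
$$\|Dq(u)\xi\|^2\le\langle DE(u)\xi,\xi\rangle,\quad\forall u,\xi\in X. \tag{4.3}$$
Such an operator is $\mu$-strongly monotone, because
$$\langle DA(u,w)(\xi,\omega),(\xi,\omega)\rangle\ge\|\omega-Dq(u)\xi\|^2+\mu\|(\xi,\omega)\|^2.$$

We shall arrange that $A$ is $100$-Lipschitz on $C$. We shall also find $\theta\ge0.547$ such that, for every $b\in S$, the set
$$Z_b=\{u\in X:\|u\|\le1,\ q(u)=\theta b,\ \langle E(u),u\rangle=\theta\}$$
contains a weakly null sequence in case (i), and a pair of opposite vectors in case (ii).

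**Step 1. The cubic operator.** Let $(b_j)$ list each element of $S_\infty$ infinitely often. Define
$$q(u)=\sum_ju_j^2b_j,\qquad E(u)=\frac43\sum_j\langle q(u),b_j\rangle u_je_j. \tag{4.4}$$
These are continuous polynomials with $\|Dq(u)\|\le2\|u\|$ and $\|DE(u)\|\le4\|u\|^2$. Thus $\|DA\|\le64+16+\mu<100$ on $C$.

Since $\langle b_i,b_j\rangle\ge0$ and $2u_i\xi_iu_j\xi_j\le u_i^2\xi_j^2+u_j^2\xi_i^2$, we have
$$\|Dq(u)\xi\|^2=4\sum_{i,j}\langle b_i,b_j\rangle u_i\xi_iu_j\xi_j\le4\sum_j\langle q(u),b_j\rangle\xi_j^2.$$
Therefore,
$$\langle DE(u)\xi,\xi\rangle=\frac43\Big(\sum_j\langle q(u),b_j\rangle\xi_j^2+\frac12\|Dq(u)\xi\|^2\Big)\ge\|Dq(u)\xi\|^2,$$
which is (4.3). Take $\theta=3/4$. The vectors $\sqrt\theta\,e_j$ with $b_j=b$ form a weakly null sequence in $Z_b$.

**Step 2. The operators with bounded derivatives.** We choose a set $\mathcal V\subset X$ of unit vectors at mutual distances at least $1.4$, with labels $b_v\in S$.

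In case (i), take $\mathcal V=\{e_j:j\ge1\}$ and label $e_j$ by $b_j$.

In case (ii), put $n=d-M\ge7000M$. For $b\in S_M$, choose $v_b$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the probability that $|\langle v_b,v_{b'}\rangle|>0.02$ for some $b\ne b'$ is at most $4^Me^{-n/5000}<1$. Fix a choice for which this does not happen. Take $\mathcal V=\{\pm v_b:b\in S_M\}$, and label both $v_b$ and $-v_b$ by $b$.

Since $0.74<0.6+0.2/\sqrt2$, there is a smooth nonincreasing function $\psi$ on $[0,\infty)$ such that

- $\psi=0.74$ near $0$, and $\psi=0$ on $[r_0,\infty)$ for some $r_0<0.8$;
- $|\psi'|\le1$ everywhere, and $|\psi'|\le1/\sqrt2$ on $[0.6,0.8]$.

Put
$$p(u)=\sum_{v\in\mathcal V}\psi(\|u-v\|)\,b_v.$$
For distinct $v_1,v_2,v_3\in\mathcal V$ and any $u$,
$$\sum_i\|u-v_i\|^2\ge\frac13\sum_{i<j}\|v_i-v_j\|^2\ge1.96>3(0.8)^2.$$
So at most two points of $\mathcal V$ lie within distance $0.8$ of $u$, and only they contribute to $p$ near $u$. Each summand is a fixed smooth, compactly supported function of $\|u-v\|^2$ times a unit vector. Hence $p$ is $C^\infty$, and each of its derivatives is bounded by an absolute constant.

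We claim that $\|Dp(u)\|\le1$. This is clear if at most one point contributes. Suppose that $v_1$ and $v_2$ contribute. Then $r_i=\|u-v_i\|\in[0.6,0.8]$. The unit vectors $n_i=(u-v_i)/r_i$ satisfy $\langle n_1,n_2\rangle<0$, because $r_1^2+r_2^2<1.96$. For $\|\xi\|=1$, put $s_i=\psi'(r_i)\langle n_i,\xi\rangle$. Then
$$\|Dp(u)\xi\|^2=s_1^2+s_2^2+2\langle b_{v_1},b_{v_2}\rangle s_1s_2,\qquad0\le\langle b_{v_1},b_{v_2}\rangle\le1.$$
If $s_1s_2\le0$, this is at most $s_1^2+s_2^2\le1$. Otherwise the numbers $\langle n_i,\xi\rangle$ have the same sign, and it is at most $\frac12\langle n_1+n_2,\xi\rangle^2\le1$. This proves the claim.

Now, take $\theta=0.74^2=0.5476$, $q=0.74\,p$ and $E(u)=\theta u$. Then $q(0)=0$, (4.3) holds, and $\|DA\|\le3$ on $H$. Each $v\in\mathcal V$ belongs to $Z_{b_v}$, so the sets $Z_b$ have the required property in both cases.

**Step 3. The function $G_0$ separates $S$ from $-S$.** By (4.1) and Lemma 3.1 with $L=100$, we have, for $\eta=10^{-3}$,
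$$G(x,y)\ge\langle Ax,y-x\rangle-\eta\|y-x\|,\quad\forall x\in B_3,\ y\in C. \tag{4.5}$$
Put $f(w)=G_0((0,w))$. Apply (4.5) at $x=0$ and at $x=(0,w)$, and use monotonicity. For $\|w\|\le3$, this gives
$$-\eta\|w\|\le f(w)\le-G((0,w),0)\le(1+\mu)\|w\|^2+\eta\|w\|.$$
So the convex function $f$ has oscillation less than $10$ on the ball of radius $3$. It is therefore $10$-Lipschitz on the ball of radius $2$.

Let $b\in S$ and $u\in Z_b$. From (4.2) and (4.5),
$$\begin{aligned}
G\big((u,0),(0,-b)\big)&\ge-\langle E(u),u\rangle+2\langle q(u),b\rangle-\mu-2\eta=\theta-\mu-2\eta,\\
G\big((u,b),0\big)&\ge-\langle E(u),u\rangle-1+2\langle q(u),b\rangle-2\mu-2\eta=\theta-1-2\mu-2\eta.
\end{aligned} \tag{4.6}$$
The final lower bounds remain valid when $u$ is replaced by $0$ on the left. In case (i), this follows from weak upper semicontinuity along a weakly null sequence in $Z_b$. In case (ii), it follows from concavity, by averaging over two opposite vectors of $Z_b$. Since $f(b)\le-G((0,b),0)$, we obtain
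$$f(-b)-f(b)\ge2\theta-1-3\mu-4\eta>\tfrac1{20},\quad\forall b\in S.$$

In case (i), apply Lemma 2.4(i) to the restriction of $f$ to $\mathbb R^M$, with $M$ arbitrarily large. In case (ii), apply Lemma 2.4(ii) with $M=\lfloor d/7001\rfloor$. □

**Remark 4.1.** For the cubic operator, $F(x,y)=\langle Ax,y-x\rangle$ is a polynomial, and $(F,0)$ satisfies every part of Assumption 3.1 except condition 3. Its resolvent $J_1$ is at distance at least $10^{-6}$ from the resolvent of every polynomial pair satisfying the whole assumption.

Degree three is the least possible for an operator monotone on $H$. Indeed, suppose that $A$ is monotone of degree at most two. Then $\langle DA(x)\xi,\xi\rangle$ is nonnegative and affine in $x$, and hence constant in $x$. The form $\langle D^2A[x,\xi],\zeta\rangle$ is therefore antisymmetric in $(\xi,\zeta)$. It is also symmetric in $(x,\xi)$, so it vanishes. Thus $A$ is affine, and $\langle Ax,y-x\rangle$ is already concave in $x$.

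**Remark 4.2.** Strong monotonicity cannot be weakened to monotonicity in Theorem 3.1. Take (4.2) and (4.4) with $\mu=0$, and suppose that $T_r=J_r$ for some $r$. Then (4.5) holds with $\eta=0$. Repeat (4.6) with $sb$ in place of $b$ and $u=\sqrt{3s/4}\,e_j$, where $b_j=b$ and $0<s\le1$. This gives $f(-sb)\ge3s^2/4$ and $f(sb)\le s^2/4$. Since $f\ge0=f(0)$, the function $G_0$ is not twice differentiable at $0$.

Combining Theorem 3.1 with Theorem 4.1(ii), we obtain the exact dependence on the dimension.

**Corollary 4.1.** *Let $C=B_4\subset\mathbb R^d$ and $k\ge3$. Let $\mathcal A_d$ be the class of $\frac1{100}$-strongly monotone $C^\infty$ operators on $\mathbb R^d$ with $A0=0$ and $\|D^jA\|\le L_j$ for all $j\ge1$. Put*
$$\mathcal N_k(d)=\sup_{A\in\mathcal A_d}\ \inf_K\ \sup_{C\times C}\|D^kK\|,$$
*where $K$ ranges over the antisymmetric concave-convex $C^k$ bifunctions having the same resolvents as VIP(1.3). Then, for $d\ge d_k$,*
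$$a_k'\,d^{(k-2)/2}\le\mathcal N_k(d)\le c_k\,d^{(k-2)/2},$$
*with positive constants depending only on $k$. The same bounds hold if $K$ ranges over all concave-convex $C^k$ bifunctions for which $(K,0)$ satisfies Assumption 3.1 and $\Delta_1\le10^{-6}$.*

*Proof.* The first class of bifunctions is contained in the second. Theorem 3.1, with $R=4$, $M_0=5L_1$ and $M_j=L_j$, gives the upper bound for the first class. Theorem 4.1(ii) gives the lower bound for the second. □

## References

[1] H. Attouch and R. J.-B. Wets, *A convergence theory for saddle functions*, Trans. Amer. Math. Soc. **280** (1983), 1–41.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H. H. Bauschke and X. Wang, *The kernel average for two convex functions and its application to the extension and representation of monotone operators*, Trans. Amer. Math. Soc. **361** (2009), 5947–5965.

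[4] M. Bianchi, N. Hadjisavvas, and R. Pini, *Representative functions of maximally monotone operators and bifunctions*, Math. Program. **168** (2018), 433–448.

[5] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

[6] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. **6** (2005), 117–136.

[7] R. Deville, V. Fonf, and P. Hájek, *Analytic and $C^k$ approximations of norms in separable Banach spaces*, Studia Math. **120** (1996), 61–74.

[8] B. Djafari-Rouhani, M. Farid, and K. R. Kazmi, *Common solution to generalized mixed equilibrium problem and fixed point problem for a nonexpansive semigroup in Hilbert space*, J. Korean Math. Soc. **53** (2016), 89–114.

[9] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

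[10] A. Galichon and N. Ghoussoub, *Variational representations for N-cyclically monotone vector fields*, Pacific J. Math. **269** (2014), 323–340.

[11] E. Krauss, *A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions*, Nonlinear Anal. **9** (1985), 1381–1399.

[12] A. S. Nemirovskii and S. M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR-Sb. **21** (1973), 255–277.

[13] D. Steck, *Brezis pseudomonotonicity is strictly weaker than Ky–Fan hemicontinuity*, J. Optim. Theory Appl. **181** (2019), 318–323.

[14] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. **8** (1973), 135–152.
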